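\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}

\title{Approximate Bayesian Computation via Exact Matching\\ of Nonlinear Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As its tolerance decreases, approximate Bayesian computation (ABC) targets the partial posterior, that is, the posterior given the exact value of a summary statistic. Zhong and Ghosh obtained a normal limit with the Godambe information after conditioning an $M$-estimator to lie in a fixed interval. We condition on its exact value and prove a Bernstein--von Mises theorem in total variation, assuming no local limit theorem for the estimator. The Godambe information is correct when the data have a continuous component. For categorical data and any analytic estimating function the limit is again normal, but the information is in general larger, and is often the full Fisher information. The same happens for smooth functions of two lattice sums, such as the variance of counts. For quadratic functions of $K$ lattice sums with an irrational gradient direction we find a sharp threshold. All the information in the sums is kept when $K=2$, asymptotic normality fails for inefficient statistics when $K=3$, and the Godambe limit holds when $K\ge4$.
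\end{abstract}

\section{Introduction}

This article has two aims. One is to prove a Bernstein--von Mises theorem for the posterior given the exact value of an $M$-estimator, for continuous as well as discrete data. The other is to find out what becomes of this theorem for other nonlinear summaries of discrete data, such as a sample variance or an index of genetic diversity.

Summaries of this kind have been used in approximate Bayesian computation (ABC) since its origins in population genetics (Pritchard et al., 1999). One draws a parameter from the prior, simulates a data set, and keeps the parameter if the simulated summary is within $\varepsilon$ of the observed one. As $\varepsilon\to0$, the law of the retained parameters tends to the partial posterior $\pi(\theta\mid S_n)$. This distribution therefore describes what a summary $S_n$ can deliver.

Several authors have studied it in large samples. Doksum and Lo (1990) conditioned on estimators of location, and Clarke and Ghosh (1995) on the sample mean. Yuan and Clarke (2004) treated any asymptotically normal statistic that satisfies a uniform local limit theorem. Zhong and Ghosh (2016) sought results without such a condition. Their Theorems 1 and 2 concern the maximum likelihood estimator and $M$-estimators, and give a normal limit with the Godambe information. The conditioning event there is that the estimator lies in a fixed neighbourhood of the true value, and they point out that exact conditioning would require an interchange of limits. Their Theorem 3 is stated for exact conditioning on an asymptotically linear statistic, under the conditions of a nonparametric Bernstein--von Mises theorem, but its last step refers back to the fixed-neighbourhood argument. Li and Fearnhead (2018) and Frazier et al.\ (2018) later developed the theory for shrinking tolerances, and Lawless et al.\ (2023) allowed summaries with different rates. At small tolerances these papers also assume a local approximation to the law of the summary. The discrete version in Frazier et al.\ (2018) is designed for sums of lattice variables. To our knowledge, the limit has not been determined for nonlinear functions of such sums.

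Our main result, Theorem \ref{thm:M}, strengthens Theorem 2 of Zhong and Ghosh (2016) to exact conditioning and total variation, and identifies the correct variance. For data with a continuous component the limits can be interchanged. This is the expected answer, and our contribution there is a weak and directly checkable hypothesis. For discrete data the limits in general cannot be interchanged. With probability tending to one, the root of an analytic estimating equation determines the whole estimating function, so an inefficient estimator can give a fully efficient partial posterior. Theorems \ref{thm:two} and \ref{thm:quad} then decide, for two classes of asymptotically linear statistics, whether the conclusion of their Theorem 3 holds. For quadratic statistics the answer changes twice as the number of underlying sums increases.

That discreteness can let an estimator keep more information than a continuous calculation predicts was noticed in connection with Fisher's formula for the loss of information; see Efron (1975). We also borrow several techniques. The passage from a conditional central limit theorem to an expansion of the partial likelihood follows Le Cam and Yang (1988). For continuous data we use a splitting argument, as in Bally and Caramellino (2016), and a random shift, as in Davydov, Lifshits and Smorodina (1998). Counting lattice points by second differences goes back to Jarn\'{\i}k (1926). Theorem \ref{thm:quad} uses the circle method. Mean squares of theta sums appear in a related problem in Marklof (2003), and the scale at which we work is the critical one in the study of integer points on small pieces of quadrics by Sardari (2019).

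The paper is arranged as follows. Section \ref{sec:asym} treats $M$-estimators and then general smooth statistics. Section \ref{sec:quad} gives the threshold for quadratic summaries and applies it to homozygosity. Section \ref{sec:disc} discusses what remains open. Proofs are in the appendices.

\section{Asymptotic Properties under Exact Conditioning}\label{sec:asym}

Let $X_1,\ldots,X_n$ be i.i.d.\ on a standard Borel space, with a jointly measurable density $f(x\mid\theta)$ relative to some $\sigma$-finite measure. As in Zhong and Ghosh (2016), the parameter is real. It ranges over an open interval $\Theta$, and $\pr$, $E$ and convergence in probability refer to the true value $\theta_0$. We write $\|\cdot\|$ for the total variation norm.

\begin{definition}[Partial Posterior]
Let the statistic $S_n$ have density $p_n(s\mid\theta)$ relative to a dominating measure, and let $\pi$ be a prior density. The partial posterior is $\pi(\theta\mid S_n)\propto\pi(\theta)p_n(S_n\mid\theta)$.
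\end{definition}

All our theorems use the following two assumptions.

\begin{assumption}\label{as:model}
The model is differentiable in quadratic mean at $\theta_0$, with score $\ell$ and Fisher information $I=E\ell(X)^2$. The prior is proper, and $\pi$ is continuous and positive at $\theta_0$.
\end{assumption}

\begin{assumption}\label{as:tail}
The statistic $S_n$ is real. There are a function $h$ and constants $c,C>0$ and $p>1$ such that, for all $\theta$, all $n$ and $0<y\le c\sqrt n$,
\[
|h(\theta)-h(\theta_0)|\ge c\min(1,|\theta-\theta_0|),\qquad
\pr_\theta\{\sqrt n\,|S_n-h(\theta)|>y\}\le Cy^{-p}.
\]
\end{assumption}

Assumption \ref{as:tail} is an identification and tail condition of the kind used by Frazier et al.\ (2018). It says nothing about the local behaviour of the law of $S_n$, and in our examples it follows from Chebyshev's inequality.

We begin with an $M$-estimator $\tilde\theta$, under the usual conditions. A dot denotes the derivative in $t$.

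\begin{assumption}\label{as:M}
The function $\psi(x,t)$ is continuously differentiable in $t$ on an open interval $O\ni\theta_0$, and $E\sup_{t\in O}|\dot\psi(X,t)|<\infty$. Moreover $E\psi(X,\theta_0)=0$, $0<E\psi(X,\theta_0)^2<\infty$, and
\[
B=E\dot\psi(X,\theta_0)=-E\{\psi(X,\theta_0)\ell(X)\}\ne0 .
\]
The estimator $\tilde\theta$ is consistent, and $\sum_i\psi(X_i,\tilde\theta)=0$ with probability tending to one.
\end{assumption}

The Godambe information is $G=B^2/E\psi(X,\theta_0)^2$, and $\sqrt n(\tilde\theta-\theta_0)$ converges in law to $N(0,1/G)$. For discrete data a second information number is needed.

\begin{definition}[Lattice Sum]
We call $T_n=\sum_{i=1}^ng(X_i)$ a lattice sum of dimension $K$ if $g(X)\in\Z^K$, $E|g(X)|^2<\infty$, and the differences of the values that $g(X)$ takes with positive probability generate $\Z^K$. We put
\[
\mu=Eg(X),\qquad \Sigma=\mathrm{var}\,g(X),\qquad D=E\{g(X)\ell(X)\},\qquad \beta=\Sigma^{-1}D,
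\]
\[
J=D^T\Sigma^{-1}D,\qquad \theta_n^*=\theta_0+J^{-1}\beta^T(T_n/n-\mu).
\]
\end{definition}

Thus $J$ is the squared norm of the projection of $\ell$ on the affine functions of $g$. It is positive in all the theorems below.

\begin{definition}[Continuous and Discrete Type]\label{def:type}
The estimating function is of \emph{continuous type} if $X=(Y,Z)$, with $Z$ real and $Y$ possibly absent, and there are a probability measure $\kappa$ and an open interval $U$ with the following properties. The law of $X$ is at least a positive multiple of $\kappa\otimes\mathrm{Leb}|_U$. For $\kappa$-almost every $y$, the function $\psi(y,z,t)$ is continuously differentiable in $(z,t)\in U\times O$, and $\psi(y,\cdot,\theta_0)$ is not constant on $U$.

It is of \emph{discrete type} if, almost surely,
\begin{equation}\label{eq:discrete}
\psi(X,t)=\psi_0(t)+\sum_{k=1}^Kg_k(X)\psi_k(t),\qquad t\in O,
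\end{equation}
where $g$ defines a lattice sum and the functions $\psi_1,\ldots,\psi_K$ are real analytic and linearly independent over the rationals.
\end{definition}

On a finite sample space, \emph{every} estimating function that is analytic near $\theta_0$ is of discrete type. Indeed, fix a point $x_0$ of the support. The functions $\psi(x,\cdot)-\psi(x_0,\cdot)$, with $x$ in the support, generate a free abelian group of finite rank. Take $\psi_1,\ldots,\psi_K$ to be a basis and $g(x)$ to be the coordinates in it.

\begin{theorem}\label{thm:M}
Let Assumptions \ref{as:model}--\ref{as:M} hold with $S_n=\tilde\theta$.
\begin{enumerate}
\item[(i)] If $\psi$ is of continuous type, then
\[
\bigl\|\pi(\cdot\mid\tilde\theta)-N\{\tilde\theta,(nG)^{-1}\}\bigr\|\to0\quad\text{in probability}.
\]
\item[(ii)] If $\psi$ is of discrete type, then $G\le J\le I$ and
\[
\bigl\|\pi(\cdot\mid\tilde\theta)-N\{\theta_n^*,(nJ)^{-1}\}\bigr\|\to0\quad\text{in probability}.
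\]
If in addition $\ell$ is an affine function of $g$, then $J=I$ and $\|\pi(\cdot\mid\tilde\theta)-\pi(\cdot\mid X_1,\ldots,X_n)\|\to0$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:M}.
\end{proof}

\begin{remark}
On a finite sample space the last conclusion holds whenever the functions $\psi(x,\cdot)-\psi(x_0,\cdot)$, $x\ne x_0$, are linearly independent over the rationals, however inefficient $\tilde\theta$ may be. When $J>G$, the difference $\sqrt n(\tilde\theta-\theta_n^*)$ has limiting variance $1/G-1/J>0$. Both the centre and the scale then differ from those in Theorem 2 of Zhong and Ghosh (2016). In both parts, credible intervals have asymptotically correct frequentist coverage, because the sampling variance of the centre matches the posterior variance.
\end{remark}

\begin{example}\label{ex:hw}
Under Hardy--Weinberg equilibrium a genotype is $X\sim\mathrm{Bin}(2,\theta)$. Let $\Theta$ have its closure in $(0,1)$, and let $N_0,N_1,N_2$ be the genotype counts. The estimator $\tilde\theta=\sqrt{N_2}/(\sqrt{N_0}+\sqrt{N_2})$ uses only the ratio of the two homozygote counts. By Appendix \ref{app:ex},
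\[
G=\frac{4}{\theta_0^2+(1-\theta_0)^2},\qquad J=I=\frac{2}{\theta_0(1-\theta_0)} .
\]
At $\theta_0=0.1$, credible intervals from the partial posterior are asymptotically less than half as long as the Godambe information predicts.
\end{example}

We now move to general statistics $S_n=\tau(T_n/n)$, where $T_n$ is a lattice sum and $\tau$ is smooth near $\mu$. They are asymptotically linear, with gradient and Godambe information
\begin{equation}\label{eq:G}
\xi=\nabla\tau(\mu),\qquad G=(\xi^TD)^2/(\xi^T\Sigma\xi).
\end{equation}
We have $G\le J$, with equality if and only if $\beta$ is parallel to $\xi$. We say that $\xi$ has an \emph{irrational direction} if it is not a real multiple of an integer vector. If the direction of $\xi$ is a nonconstant analytic function of $\theta_0$, this excludes only countably many parameter values.

\begin{theorem}\label{thm:two}
Let $S_n=\tau(T_n/n)$, where $T_n$ is a lattice sum of dimension two and $\tau$ is three times continuously differentiable near $\mu$. Let Assumptions \ref{as:model} and \ref{as:tail} hold. Suppose that $\xi$ has an irrational direction and that the Hessian of $\tau$ at $\mu$ is not a multiple of $\xi\xi^T$. Then
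\begin{equation}\label{eq:full}
\bigl\|\pi(\cdot\mid S_n)-N\{\theta_n^*,(nJ)^{-1}\}\bigr\|\to0\quad\text{in probability}.
\end{equation}
If $J=I$, the distance between the partial and the full posterior tends to zero in probability.
\end{theorem}
\begin{proof}
See Appendix \ref{app:two}.
\end{proof}

\begin{example}\label{ex:pois}
Let the data be Poisson with mean $\theta$ in a bounded interval, and let $S_n$ be the sample variance. As an estimator of $\theta$ it has asymptotic variance $(\theta_0+2\theta_0^2)/n$. Yet for every irrational $\theta_0$, the posterior given $S_n$ alone merges with the full posterior, whose asymptotic variance is $\theta_0/n$. See Appendix \ref{app:ex}.
\end{example}

\section{Approximate Bayesian Computation via Quadratic Summaries}\label{sec:quad}

Theorem \ref{thm:M}(ii) allows any number of sums, whereas Theorem \ref{thm:two} allows only two. This restriction cannot be removed, even for the simplest nonlinear statistics.

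\subsection{A Threshold in the Dimension}

Let $\tau$ be a quadratic polynomial with rational coefficients. Variances and covariances of counts are of this form, as are all $V$-statistics of degree two with a rational kernel on a finite sample space. We call $\tau$ \emph{reduced} if no nonzero translation leaves it invariant. This costs no generality. The translations that leave $\tau$ invariant form a rational subspace, and $T_n$ may be replaced by its image in the quotient lattice, which is again a lattice sum.

\begin{theorem}\label{thm:quad}
Let $S_n=\tau(T_n/n)$, where $T_n$ is a lattice sum of dimension $K\ge2$ and $\tau$ is a reduced quadratic polynomial with rational coefficients. Let Assumptions \ref{as:model} and \ref{as:tail} hold, and let $\xi$ have an irrational direction.
\begin{enumerate}
\item[(i)] If $K=2$, then \eqref{eq:full} holds.
\item[(ii)] If $K=3$ and $G<J$, the partial posterior is not asymptotically normal under any centring and scaling. That is, $\inf_{m\in\R,\,v>0}\|\pi(\cdot\mid S_n)-N(m,v)\|$ does not tend to zero in probability.
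\item[(iii)] If $K\ge4$, then
\[
\Bigl\|\pi(\cdot\mid S_n)-N\Bigl\{\theta_0+\frac{S_n-\tau(\mu)}{\xi^TD},\ \frac1{nG}\Bigr\}\Bigr\|\to0\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:quad}.
\end{proof}

A count suggests where the threshold lies. The sum $T_n$ has about $n^{K/2}$ likely values, while $S_n$ has room for about $n^{3/2}$. The proof shows that a typical level set contains one likely value when $K=2$, and that its points are equidistributed when $K\ge4$. When $K=3$, the partial posterior converges along a subsequence to a random discrete mixture of normal laws, which has more than one component with positive probability.

\begin{remark}
Suppose that $h$ is differentiable at $\theta_0$, so that $h'(\theta_0)=\xi^TD$ by Appendix \ref{app:lattice}. Theorem 3 of Zhong and Ghosh (2016) concludes that, given $S_n$, the law of $\sqrt n\{h(\theta)-S_n\}$ tends to $N(0,\xi^T\Sigma\xi)$. In the setting of Theorem \ref{thm:quad} with $G<J$, the delta method gives this conclusion, in probability, for $K\ge4$. It fails for $K=2$, where the variance is smaller, and for $K=3$, by the subsequential limit just described.
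\end{remark}

\begin{remark}\label{rem:rational}
No quantitative Diophantine condition is placed on $\xi$. Rational directions, however, behave differently. Let $\xi=am$ with $a\ne0$ and $m\in\Z^K$, let $H$ be the Hessian of $\tau$, and put $W_n=(T_n-n\mu)/\sqrt n$. Then $nS_n$ equals a constant plus $am^TT_n+W_n^THW_n/2$, so $S_n$ reveals $W_n^THW_n/2$ modulo $a$ in every dimension.
\end{remark}

\subsection{An Example from Genetics}

\begin{example}\label{ex:hom}
Suppose that a locus has $k\ge3$ alleles, with frequencies proportional to $1,\theta,\ldots,\theta^{k-1}$, and that the closure of $\Theta$ lies in $(0,1)$. Summarize $n$ sampled genes by the homozygosity $S_n=\sum_j(N_j/n)^2$. Its values are multiples of $n^{-2}$, so ABC with any tolerance below $n^{-2}$ samples exactly from the partial posterior. Appendix \ref{app:ex} verifies the conditions of Theorem \ref{thm:quad} at every irrational $\theta_0$, with $K=k-1$ and $G<J=I$. With three alleles, ABC therefore recovers the full posterior. With four, its output is not asymptotically normal. With five or more, it is asymptotically normal with the Godambe information.
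\end{example}

\section{Discussion}\label{sec:disc}

The limiting distribution of a statistic does not determine the limit of its partial posterior. For scalar $M$-estimators of either type the limit is normal, and Theorem \ref{thm:M} gives its variance. For other smooth statistics, normality itself can depend on the number of underlying sums. The additional information in the discrete case lies in the fine structure of the statistic, so one should not expect to see it at a coarse tolerance.

Our results have several limits. Convergence is in probability, whereas Zhong and Ghosh (2016) state almost sure limits. We treat a real parameter and a real summary. The two types in Definition \ref{def:type} leave out singular continuous data, and also discrete estimating functions that do not have the finite form \eqref{eq:discrete}. Finally, we have not identified the law of the random mixture at $K=3$, nor the limit at the rational directions of Remark \ref{rem:rational}.

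\appendix

\section{Proof of Theorem \ref{thm:M}}\label{app:M}

\subsection{From the Likelihood to the Posterior}

Put $L_n=n^{-1/2}\sum_i\ell(X_i)$ and $\theta_u=\theta_0+u/\sqrt n$, and define
\[
\lambda_n(u)=\prod_{i=1}^n\frac{f(X_i\mid\theta_u)}{f(X_i\mid\theta_0)},\qquad
\Lambda_n(u)=\frac{p_n(S_n\mid\theta_u)}{p_n(S_n\mid\theta_0)},\qquad
r_n(u)=\Lambda_n(u)\frac{\pi(\theta_u)}{\pi(\theta_0)},
\]
all being zero when $\theta_u\notin\Theta$. The partial posterior density of $u$ is proportional to $r_n$.

By Theorem 7.2 of van der Vaart (1998), Assumption \ref{as:model} gives $\log\lambda_n(u)=uL_n-u^2I/2+o_P(1)$. Since $E\lambda_n(u)\le1$ and the limit law of $\lambda_n(u)$ has mean one, the sequence $\lambda_n(u)$ is uniformly integrable and its mean tends to one. Also $\Lambda_n(u)\ge E\{\lambda_n(u)\mid S_n\}$ and $E\Lambda_n(u)\le1$. Hence
\begin{equation}\label{eq:cond}
E\bigl|\Lambda_n(u)-E\{\lambda_n(u)\mid S_n\}\bigr|\to0,
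\end{equation}
and $\Lambda_n(u)$ is uniformly integrable.

In \eqref{eq:cond} we may condition instead on any $S_n'$ with $\pr(S_n\ne S_n')\to0$. To see this, let $|Y|\le1$ and $k(S_n')=E(Y\mid S_n')$, with $|k|\le1$. For every $|\chi|\le1$ we have $|E[\{Y-k(S_n)\}\chi(S_n)]|\le4\pr(S_n\ne S_n')$. So $E|E(Y\mid S_n)-E(Y\mid S_n')|\le6\pr(S_n\ne S_n')$, and uniform integrability does the rest.

\begin{lemma}\label{lem:post}
Under Assumptions \ref{as:model} and \ref{as:tail}, for all $M,\epsilon>0$,
\begin{equation}\label{eq:tails}
E\int_{|u|\le M}|r_n-\Lambda_n|\dd u\to0,\qquad
\lim_{M'\to\infty}\limsup_n\pr\Bigl(\int_{|u|>M'}r_n\dd u>\epsilon\Bigr)=0 .
\end{equation}
Suppose also that $\Lambda_n(u)-\exp(u\Delta_n-u^2J_0/2)\to0$ in probability for each $u$, where $\Delta_n$ is tight and $J_0>0$. Then the partial posterior of $u$ is within $o_P(1)$ of $N(\Delta_n/J_0,1/J_0)$ in total variation.
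\end{lemma}

\begin{proof}
The first limit follows from the continuity of $\pi$ and $E\Lambda_n\le1$. Let $A_n$ be the event $\{\sqrt n|S_n-h(\theta_0)|\le k\}$, whose probability is at least $1-Ck^{-p}$ for large $n$. If $|u|>M'\ge2k/c$ and $\sqrt n\ge M'$, Assumption \ref{as:tail} gives
\[
E\{1_{A_n}\Lambda_n(u)\}\le\pr_{\theta_u}(A_n)\le C'\min(\sqrt n,|u|)^{-p}.
\]
As $\pi$ is integrable and bounded near $\theta_0$, it follows that
\[
E\Bigl(1_{A_n}\int_{|u|>M'}r_n\dd u\Bigr)\le C''\{(M')^{1-p}+n^{(1-p)/2}\}.
\]
This proves \eqref{eq:tails}.

Write $e_n(u)=\exp(u\Delta_n-u^2J_0/2)$. By uniform integrability, $E\{1_{|\Delta_n|\le k}|\Lambda_n(u)-e_n(u)|\}\to0$ for each $u$, and this expectation is at most $1+e^{kM}$ for $|u|\le M$. Dominated convergence, tightness and \eqref{eq:tails} give $\int_\R|r_n-e_n|\to0$ in probability. Since $\int e_n\ge(2\pi/J_0)^{1/2}$, we may normalize.
\end{proof}

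The same proof applies to the full posterior, with $\lambda_n$ in place of $\Lambda_n$. The full posterior of $u$ is therefore within $o_P(1)$ of $N(L_n/I,1/I)$ whenever $I>0$.

\begin{lemma}\label{lem:lik}
Let $U_n$ be any statistic, let $\Delta_n$ be a tight sequence of functions of $U_n$, and let $0\le J_0\le I$. Suppose that $E\{e^{is(L_n-\Delta_n)}\mid U_n\}\to e^{-s^2(I-J_0)/2}$ in probability for every real $s$. Then $E\{\lambda_n(u)\mid U_n\}-\exp(u\Delta_n-u^2J_0/2)\to0$ in probability.
\end{lemma}

\begin{proof}
By Fubini's theorem and L\'evy's continuity theorem along subsequences, the conditional law of $L_n-\Delta_n$ converges weakly, in probability, to that of $V\sim N(0,I-J_0)$. For fixed $k$ and $u$, the functions $v\mapsto\min(k,e^{x+uv})$, $x\in\R$, are uniformly bounded and uniformly Lipschitz. Hence
\[
E[\min\{k,\lambda_n(u)\}\mid U_n]-H_k(\Delta_n)\to0\quad\text{in probability},
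\]
where $H_k(x)=E\min\{k,e^{u(x+V)-u^2I/2}\}$. As $k\to\infty$, $H_k(x)$ increases to $\exp(ux-u^2J_0/2)$ uniformly on compact sets. The truncation error for $\lambda_n(u)$ tends to zero in mean, uniformly in $n$, by uniform integrability.
\end{proof}

\subsection{The Continuous Case}

Restricting $\kappa$ to a set of positive measure, renormalizing, and shrinking $U$ and $O$, we may assume that $\partial_z\psi$ and $\dot\psi$ are bounded on $U\times O$ uniformly in $\kappa$-almost every $y$. We may also assume that $\partial_z\psi(y,z,\theta_0)$ is nonzero and of one sign there. Fix a probability density $\rho$ such that $\sqrt\rho$ is continuously differentiable with compact support in $U$, and let $Q=\kappa\otimes\rho(z)\dd z$.

For every small $\eta>0$, the law of $X$ is at least $\eta Q$. So we can attach labels $b_i\sim\mathrm{Bernoulli}(\eta)$ to the observations, in such a way that the pairs $(b_i,X_i)$ are i.i.d.\ and $X_i$ has law $Q$ given $b_i=1$. For $\delta\in[0,1]$ put
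\[
X_i(\delta)=(Y_i,Z_i+b_i\delta/\sqrt n).
\]
The squared Hellinger distance between the laws of $(b_i,X_i)$ and $(b_i,X_i(\delta))$ is at most $C\eta/n$. The two labelled samples are therefore within $C\sqrt\eta$ in total variation. The variable
\[
L_n'=n^{-1/2}\sum_i\Bigl\{(1-b_i)\ell(X_i)+b_i\int\ell\dd Q\Bigr\}
\]
is unchanged by the shift, and $E(L_n-L_n')^2\le C\eta$. The constants do not depend on $\eta$.

Let $\Psi_n(t,\delta)=n^{-1}\sum_i\psi(X_i(\delta),t)$. The law of large numbers and dominated convergence give, uniformly in $\delta\in[0,1]$ and $|t-\theta_0|\le n^{-1/4}$,
\[
\partial_t\Psi_n\to B,\qquad \sqrt n\,\partial_\delta\Psi_n\to\eta B_1\quad\text{in probability},
\]
where $B_1=\int\partial_z\psi(\cdot,\theta_0)\dd Q\ne0$. Also $\Psi_n(\theta_0,0)=O_P(n^{-1/2})$. With probability tending to one, $\Psi_n(\cdot,\delta)$ thus has, for every $\delta$, a unique root $\theta_0+V_n(\delta)/\sqrt n$ in this window. Set $V_n(\delta)=0$ if there is no unique root. By the implicit function theorem, $V_n'(\delta)\to a_\eta=-\eta B_1/B$ uniformly, in probability. By consistency, $V_n=V_n(0)$ equals $\sqrt n(\tilde\theta-\theta_0)$ with probability tending to one.

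Now let $\delta$ be uniform on $[0,1]$ and independent of the labelled sample. Given that sample, the change of variables formula shows that the laws of $V_n(\delta)$ and $V_n+a_\eta\delta$ differ by $o_P(1)$ in total variation. Let $\upsilon_\eta$ be the law of $a_\eta\delta$. For fixed $s$, define the complex measure $m_n(\cdot)=E(e^{isL_n};V_n\in\cdot)$. The preceding bounds give
\begin{equation}\label{eq:smooth}
\limsup_n\|m_n-m_n*\upsilon_\eta\|\le C(1+|s|)\sqrt\eta .
\end{equation}

The pair $(L_n,V_n)$ is asymptotically centred normal, with variances $I$ and $1/G$ and covariance one. So $m_n$ converges weakly to the measure $m$ whose density relative to $N(0,1/G)$ is $\exp\{isGv-s^2(I-G)/2\}$. The densities of $m_n*\upsilon_\eta$ are bounded and converge pointwise, and the measures $|m_n|$ are tight. Hence $\|m_n*\upsilon_\eta-m*\upsilon_\eta\|\to0$. Letting $\eta\to0$ in \eqref{eq:smooth} gives $\|m_n-m\|\to0$. Applying this both at $s$ and at $0$, we get
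\[
E\bigl|E(e^{isL_n}\mid V_n)-\exp\{isGV_n-s^2(I-G)/2\}\bigr|\to0 .
\]
Lemma \ref{lem:lik}, \eqref{eq:cond} and Lemma \ref{lem:post}, with $\Delta_n=GV_n$ and $J_0=G$, prove part (i).

\subsection{Functions of a Lattice Sum}\label{app:lattice}

Let Assumptions \ref{as:model} and \ref{as:tail} hold, and let $S_n=\tau(T_n/n)$ with probability tending to one, where $\tau$ is differentiable at $\mu$. As explained after \eqref{eq:cond}, we may treat this equality as exact in conditional expectations. Put
\[
w_N=\frac{N-n\mu}{\sqrt n},\qquad W_n=w_{T_n},\qquad \cB_M=\{N\in\Z^K:|w_N|\le M\}.
\]

We first check that $G$ in \eqref{eq:G} is positive. By Le Cam's third lemma, $\sqrt n\{S_n-\tau(\mu)\}$ tends to $N(u\xi^TD,\xi^T\Sigma\xi)$ under $\theta_u$. Comparison with Assumption \ref{as:tail} shows that $h(\theta_0)=\tau(\mu)$, and that $\limsup_n|\sqrt n\{h(\theta_u)-h(\theta_0)\}-u\xi^TD|$ is bounded in $u$. Letting $u\to\infty$ gives $|\xi^TD|\ge c$, and also $h'(\theta_0)=\xi^TD$ if the derivative exists. Hence $0<G\le J\le I$.

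Next we need a classical local limit theorem for the sum itself; compare Holst (1981). If $\phi_\Sigma$ is the $N(0,\Sigma)$ density, then for each $s$,
\begin{equation}\label{eq:llt}
\sup_N\Bigl|n^{K/2}E(e^{isL_n};T_n=N)-\phi_\Sigma(w_N)e^{is\beta^Tw_N-s^2(I-J)/2}\Bigr|\to0 .
\end{equation}
Indeed, let $\chi$ be the characteristic function of $(\ell,g-\mu)$. The first term equals
\[
(2\pi)^{-K}\int_{\sqrt n[-\pi,\pi]^K}\chi(s/\sqrt n,y/\sqrt n)^ne^{-iy^Tw_N}\dd y ,
\]
and the $n$th power converges pointwise by the central limit theorem. For $|y|\le\epsilon\sqrt n$, with $\epsilon$ small, a second-order expansion bounds its modulus by $C_se^{-c|y|^2}$. On the rest of the domain it is exponentially small, because $\chi$ is uniformly continuous and $|\chi(0,y)|<1$ on $[-\pi,\pi]^K\setminus\{0\}$. This proves \eqref{eq:llt}. Taking $s=0$ and using Riemann sums,
\begin{equation}\label{eq:l1}
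\max_N\pr(T_n=N)\le Cn^{-K/2},\qquad
\sum_N\bigl|\pr(T_n=N)-n^{-K/2}\phi_\Sigma(w_N)\bigr|\to0 .
\end{equation}

By \eqref{eq:llt}, Lemma \ref{lem:lik} applies with $U_n=T_n$, $\Delta_n=\beta^TW_n$ and $J_0=J$. Write $e_{k,u}(x)=\min\{k,\exp(ux-u^2J/2)\}$. The variables $E\{\lambda_n(u)\mid T_n\}$ are uniformly integrable, so conditioning on $S_n$ and using \eqref{eq:cond} yields
\begin{equation}\label{eq:mix}
\lim_{k\to\infty}\limsup_nE\bigl|\Lambda_n(u)-E\{e_{k,u}(\beta^TW_n)\mid S_n\}\bigr|=0 .
\end{equation}

We say that $N\in\cB_M$ \emph{collides} if $\tau(N/n)=\tau(N'/n)$ for another point $N'\in\cB_M$.

\begin{lemma}\label{lem:inj}
If for every $M$ the number of colliding points of $\cB_M$ is $o(n^{K/2})$, then \eqref{eq:full} holds. If moreover $J=I$, the distance between the partial and the full posterior tends to zero in probability.
\end{lemma}

\begin{proof}
Guess $T_n$ by a point $N\in\cB_M$ with $\tau(N/n)=S_n$, if there is one. By \eqref{eq:l1}, the guess is wrong with probability at most $\pr(|W_n|>M)+o(1)$. Since $M$ is arbitrary,
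\[
E\{e_{k,u}(\beta^TW_n)\mid S_n\}-e_{k,u}(\beta^TW_n)\to0\quad\text{in probability}.
\]
By \eqref{eq:mix}, Lemma \ref{lem:post} applies with $\Delta_n=\beta^TW_n$ and $J_0=J$. If $J=I$, then $\beta^TW_n=L_n$ almost surely, so the limit is that of the full posterior.
\end{proof}

\subsection{The Discrete Case}

Let $\Psi=(\psi_1,\ldots,\psi_K)^T$. Since $B\ne0$, the equation $\psi_0(t)+x^T\Psi(t)=0$ has a unique solution $t=\tau(x)$ near $(x,t)=(\mu,\theta_0)$. The function $\tau$ is continuously differentiable, and $\tilde\theta=\tau(T_n/n)$ with probability tending to one. Its gradient is $\xi=-\Psi(\theta_0)/B$, which is nonzero because $\psi(X,\theta_0)$ has positive variance. The two definitions of $G$ agree.

We claim that there are an integer $r$ and an interval $O'$ around $\theta_0$ such that every nonzero function in the real span of $\psi_1,\ldots,\psi_K$ has at most $r$ zeros in $O'$. The span has finite dimension and consists of analytic functions. So for some $r$, the quantity $\max_{0\le j\le r}|\varphi^{(j)}(\theta_0)|$ is a norm on it. On the unit sphere of this norm, the derivatives up to order $r$ are equicontinuous. If $O'$ is small, each element of the sphere therefore has a derivative of order at most $r$ with no zero in $O'$. Rolle's theorem proves the claim.

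Fix $M$ and let $n$ be large. In each level set of $N\mapsto\tau(N/n)$ that has at least two points in $\cB_M$, choose one of these points $N_0$. Assign to each of the others its difference $v=N-N_0\ne0$. If $t$ is the common value of $\tau$, subtracting the two estimating equations gives
\begin{equation}\label{eq:root}
v^T\Psi(t)=0 .
\end{equation}
By rational independence, $v^T\Psi$ is not the zero function. So each $v$ arises from at most $r$ level sets, and at most once from each.

On the other hand, $|v|\le2M\sqrt n$ and $|t-\theta_0|\le CM/\sqrt n$, so \eqref{eq:root} gives $|v^T\Psi(\theta_0)|\le CM^2$. Thus $v$ lies in a slab of bounded width and of diameter $O(\sqrt n)$, which contains $O(n^{(K-1)/2})$ integer points. At least half of the colliding points have been assigned a vector. Their number is therefore $O(n^{(K-1)/2})$, and Lemma \ref{lem:inj} proves part (ii). \qed

\section{Derivation of Examples}\label{app:ex}

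In each example $S_n=\tau(T_n/n)$, the variance of $g$ is bounded over $\Theta$, and $\tau$ is Lipschitz within a fixed distance of $\{E_\theta g:\theta\in\Theta\}$. Chebyshev's inequality gives the tail bound in Assumption \ref{as:tail}, with $p=2$ and $h(\theta)=\tau(E_\theta g)$.

\subsection{Derivation of Example \ref{ex:hw}}

Here $h(\theta)=\theta$ and $\psi(x,t)=(1-t)^21_{\{x=2\}}-t^21_{\{x=0\}}$; the estimator may be set to $1/2$ when $N_0=N_2=0$. The functions $(1-t)^2$ and $t^2$ are linearly independent, and every function of $x$ is affine in the two indicators. Hence $J=I$. Direct calculation gives
\[
-B=E(\psi\ell)=2\theta_0(1-\theta_0),\qquad
E\psi^2=\theta_0^2(1-\theta_0)^2\{\theta_0^2+(1-\theta_0)^2\},
\]
and the value of $G$ follows.

\subsection{Derivation of Example \ref{ex:pois}}

Take $g(x)=(x,x(x-1)/2)^T$. Its values at $x=0,1,2$ show that it defines a lattice sum. The sample variance with divisor $n$ corresponds to $\tau(x_1,x_2)=2x_2+x_1-x_1^2$, and $h(\theta)=\theta$. The gradient $\xi=(1-2\theta_0,2)^T$ has an irrational direction when $\theta_0$ is irrational. The Hessian $\mathrm{diag}(-2,0)$ is not a multiple of $\xi\xi^T$. The score is affine in $x$, so $J=I$.

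\subsection{Derivation of Example \ref{ex:hom}}

Let $g$ consist of the indicators of the first $k-1$ alleles, so that $J=I$. The polynomial $\tau(x)=\sum_jx_j^2+(1-\sum_jx_j)^2$ has a positive definite Hessian and is therefore reduced. With allele frequencies $p_j$, we have $\xi_j=2(p_j-p_k)$. Since $(p_2-p_3)/(p_1-p_2)=\theta_0$, the direction of $\xi$ is irrational when $\theta_0$ is.

The score is a nonconstant affine function of the allele index $j$. The influence function is $2p_j$ plus a constant, which is strictly convex in $j$. Hence $G<I$. Finally, with $\theta=e^{-2s}$ we have $h=\tanh s/\tanh ks$. Its logarithmic derivative in $s$ is $2/\sinh2s-2k/\sinh2ks>0$, so the lower bound in Assumption \ref{as:tail} holds.

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

We verify the condition of Lemma \ref{lem:inj}. Both coordinates of $\xi$ are nonzero, and $\sigma_0=-\xi_1/\xi_2$ is irrational. The Hessian $H$ is not a multiple of $\xi\xi^T$, so it does not annihilate the line $\xi^\perp$. Exchanging the coordinates if necessary, assume that the first coordinate of $H(1,\sigma_0)^T$ is nonzero. The function
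\[
(x,\sigma,\epsilon)\mapsto\int_0^1(1,\sigma)\,\nabla\tau\{x+s\epsilon(1,\sigma)^T\}\dd s
\]
is twice continuously differentiable and vanishes at $(\mu,\sigma_0,0)$. Its derivatives there in $x_1$ and in $\sigma$ are nonzero. Near that point its zero set is therefore a graph $x_1=\Phi(x_2,\sigma,\epsilon)$, where $\Phi$ is twice continuously differentiable. Let $\Phi_\sigma\ne0$ and $\Phi_{\sigma\sigma}$ denote its derivatives at $(\mu_2,\sigma_0,0)$.

Fix $M$; constants may depend on it. Suppose that $N$ and $N+v$ are distinct points of $\cB_M$ with the same value of $\tau(\cdot/n)$. The mean value theorem gives $|\xi^Tv|\le C|v|/\sqrt n$. For large $n$ it follows that $v_1\ne0$, that $v_2/v_1=\sigma_0+O(n^{-1/2})$, and that
\begin{equation}\label{eq:graph}
|v_1|\le2M\sqrt n,\qquad |v_2-\sigma_0v_1|\le C_1,\qquad
N_1=F(v):=n\,\Phi\Bigl(\frac{N_2}n,\frac{v_2}{v_1},\frac{v_1}n\Bigr).
\end{equation}
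So $N_2$ and $v$ determine $N_1$. There are $O(\sqrt n)$ values of $N_2$. It suffices to show that, uniformly in $N_2$, only $o(\sqrt n)$ vectors $v$ occur.

Fix $\eta>0$ and an integer $L\ge3$. At most $C\eta\sqrt n$ of these vectors have $|v_1|<\eta\sqrt n$. Let $\mathcal V$ be the set of the others; $F$ takes integer values on $\mathcal V$. Since $\sigma_0$ is irrational, there is $m\in\Z^2$ such that $\delta=m_2-\sigma_0m_1$ satisfies
\[
0<|\delta|\le1/L,\qquad \varkappa:=\delta(\Phi_{\sigma\sigma}\delta-2\Phi_\sigma m_1)\ne0 .
\]
The second condition holds once $\delta$ is small, because $|m_1|\ge1$. Let
\[
\mathcal V'=\{v\in\Z^2:\ \eta\sqrt n/2\le|v_1|\le3M\sqrt n,\ |v_2-\sigma_0v_1|\le C_1+1\}.
\]
This set has at most $C_2\sqrt n$ elements, where $C_2$ does not depend on $\eta$ or $L$.

For $v\in\mathcal V'$ and real $j\in[0,L]$, the slope $\sigma(j)=(v_2+jm_2)/(v_1+jm_1)$ satisfies
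\[
\sigma'(j)=\frac{\delta+o(1)}{v_1},\qquad \sigma''(j)=-\frac{2m_1\delta+o(1)}{v_1^2}.
\]
The last argument of $\Phi$ has derivative $m_1/n$ in $j$. Hence, uniformly in $v$, $j$ and $N_2$,
\[
\frac{\mathrm d^2}{\mathrm dj^2}F(v+jm)=\frac{\varkappa n}{v_1^2}+o(1).
\]

Suppose that $F(v+jm)$ is an integer for three values $j\in\{0,\ldots,L-1\}$. The second divided difference at these points lies in $(L!)^{-2}\Z$, and it equals half the second derivative at some point. So $\varkappa n/(2v_1^2)$ is within $o(1)$ of $(L!)^{-2}\Z$. This confines $v_1/\sqrt n$ to a shrinking neighbourhood of a fixed finite set, and so it happens for only $o(\sqrt n)$ vectors $v\in\mathcal V'$.

For large $n$, each element of $\mathcal V$ belongs to $L$ of the progressions $\{v+jm:0\le j<L\}$ with $v\in\mathcal V'$. All but $o(\sqrt n)$ of these progressions contain at most two elements of $\mathcal V$. Thus $L|\mathcal V|\le2C_2\sqrt n+o(\sqrt n)$. Letting $n\to\infty$, then $L\to\infty$ and $\eta\to0$, completes the proof. \qed

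\section{Proof of Theorem \ref{thm:quad}}\label{app:quad}

An affine change of $S_n$ does not affect the assertions. We may therefore take $\tau(x)=x^TAx+b^Tx$, where $A$ is a nonzero symmetric integer matrix and $b\in\Z^K$. Observing $S_n$ is then the same as observing the integer $F(T_n)$, where
\[
F(N)=N^TAN+n\,b^TN=n^2\tau(\mu)+n^{3/2}\xi^Tw_N+n\,w_N^TAw_N .
\]
A nonzero integer matrix cannot be a multiple of $\xi\xi^T$ when $\xi$ has an irrational direction. So part (i) follows from Theorem \ref{thm:two}.

Since $\tau$ is reduced, $\ker A\cap b^\perp=\{0\}$, and the rank $r$ of $A$ is $K$ or $K-1$. If $r=K-1$, choose a basis of $\Z^K$ whose last vector spans $\ker A$; then $\xi_K=b_K\ne0$. If $r=K$, order the coordinates so that $\xi_K\ne0$. In both cases we may order the other coordinates so that $\omega=\xi_1/\xi_K$ is irrational.

\subsection{A Mean Square Estimate}

Write $\mathrm e(x)=e^{2\pi ix}$, and let $\langle x\rangle$ be the distance from $x$ to $\Z$. For $z\in\R^K$ put
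\[
\gamma_z(w)=e^{-\pi|w-z|^2},\qquad
\Omega_z(\alpha)=n^{-K/2}\sum_{N\in\Z^K}\gamma_z(w_N)\,\mathrm e\{\alpha F(N)\},
\]
and let $\xi_n=\xi+2Az/\sqrt n$ and $\omega_n=\xi_{n,1}/\xi_{n,K}$. By Dirichlet's approximation theorem, every $\alpha\in\R/\Z$ can be written as
\[
\alpha=\frac aq+\frac y{nq},\qquad 1\le a\le q\le\sqrt n,\quad\gcd(a,q)=1,\quad|y|\le\sqrt n .
\]
For $\rho=1,2,4,\ldots$ with $\rho\le2\sqrt n$, let $\mathcal A(\rho)$ be the set of $\alpha$ that have such a representation with $\rho\le q+|y|<2\rho$. These sets cover $\R/\Z$. Put $d_q=1$ if $r=K$, and $d_q=\gcd(nb_K,q)$ if $r=K-1$.

\begin{lemma}\label{lem:ms}
There are constants $c,C>0$, not depending on $z$, $n$ or $\rho$, such that for $n\ge n_0(z)$,
\begin{equation}\label{eq:ms}
n^{3/2}\int_{\mathcal A(\rho)}|\Omega_z|^2\dd\alpha\le
C\rho^{1-K}\sum_{q\le\min(2\rho,\sqrt n)}d_q\sum_{|k|\le C\rho,\ d_q\mid k}
\exp\Bigl(-\frac{cn\langle k\omega_n\rangle^2}{\rho^2}\Bigr).
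\end{equation}
In particular, the left side is $O(\rho^{3-K})$.
\end{lemma}

\begin{proof}
Poisson summation in each residue class modulo $q$ gives
\begin{equation}\label{eq:poisson}
\Omega_z(\alpha)=\sum_{m\in\Z^K}\mathrm e(\vartheta_m)\,\Gamma(m)\,\cI_z(m),
\end{equation}
where the real phases $\vartheta_m$ do not depend on $z$, and
\begin{align*}
\Gamma(m)&=q^{-K}\sum_{x\bmod q}\mathrm e\Bigl\{\frac{aF(x)+m^Tx}q\Bigr\},\\
\cI_z(m)&=\int\gamma_z(w)\,\mathrm e\Bigl\{\frac yq\,w^TAw+\frac{\sqrt n}q(y\xi-m)^Tw\Bigr\}\dd w .
\end{align*}
Expanding the square gives $|\Gamma(m)|^2\le q^{-K}\#\{v\bmod q:2Av\equiv0\}\le Cq^{-r}$. If $r=K-1$, summation over $x_K$ shows that $\Gamma(m)=0$ unless
\begin{equation}\label{eq:cong}
m_K\equiv-anb_K\pmod q .
\end{equation}

Let $a_j$ be the eigenvalues of $A$, and let $\zeta_j$ be the coordinates of $\sqrt n(y\xi_n-m)/q$ in an orthonormal eigenbasis. Substituting $w+z$ for $w$ and evaluating the Gaussian integral,
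\[
|\cI_z(m)|=\prod_j\Bigl(1+\frac{4a_j^2y^2}{q^2}\Bigr)^{-1/4}
\exp\Bigl(-\frac{\pi\zeta_j^2}{1+4a_j^2y^2/q^2}\Bigr).
\]
For $a_j\ne0$, the quantity $1+4a_j^2y^2/q^2$ lies between two positive multiples of $\rho^2/q^2$. Put $\sigma=\rho$ if $r=K$, and $\sigma=q$ if $r=K-1$. In both cases,
\begin{equation}\label{eq:term}
|\Gamma(m)\cI_z(m)|\le C\rho^{-r/2}
\exp\Bigl\{-\frac{cn|y\xi_n-m|^2}{\rho^2}-\frac{cn(y\xi_{n,K}-m_K)^2}{\sigma^2}\Bigr\}.
\end{equation}

Take $n_0(z)$ so large that $|\xi_n-\xi|\le|\xi_K|/2$. Then
\[
\langle m_K\omega_n\rangle\le|m_K\omega_n-m_1|\le C|y\xi_n-m| .
\]
Since $\rho\le2\sqrt n$, the sum over $m$ of $\exp(-c'n|y\xi_n-m|^2/\rho^2)$ is bounded for each $c'>0$. Apply the Cauchy--Schwarz inequality in \eqref{eq:poisson}, sum over $m_1,\ldots,m_{K-1}$, and write $k=m_K$. With a smaller $c$, this gives
\[
|\Omega_z(\alpha)|^2\le C\rho^{-r}\sum_k
\exp\Bigl(-\frac{cn\langle k\omega_n\rangle^2}{\rho^2}\Bigr)
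\exp\Bigl\{-\frac{cn(y\xi_{n,K}-k)^2}{\sigma^2}\Bigr\},
\]
where $k$ is restricted by \eqref{eq:cong} if $r=K-1$.

Now integrate over $|y|<2\rho$, with $\mathrm d\alpha=\mathrm dy/(nq)$. The last exponential has integral at most $C\sigma/\sqrt n$. For $|k|>C\rho$ this bound gains a factor $e^{-c'k^2}$, so those terms can be absorbed into the term $k=0$ of \eqref{eq:ms}.

It remains to sum over $a$. If $r=K$, there are at most $q$ values. If $r=K-1$, a given $k$ satisfies \eqref{eq:cong} for at most $d_q$ values of $a$, and for none unless $d_q\mid k$. In both cases, the number of values times $n^{3/2}\rho^{-r}(nq)^{-1}\sigma/\sqrt n$ is at most $\rho^{1-K}d_q$. This proves \eqref{eq:ms}. Finally $d_q\le2\rho$, so $d_q$ times the inner sum in \eqref{eq:ms} is $O(\rho)$.
\end{proof}

\subsection{Four or More Sums}

Let $K\ge4$ and $\xi^T(z-z')=0$. We first show that
\begin{equation}\label{eq:diff}
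n^{3/2}\int_0^1|\Omega_z-\Omega_{z'}|^2\dd\alpha\to0 .
\end{equation}
By Lemma \ref{lem:ms}, the sets $\mathcal A(\rho)$ with $\rho\ge\rho_0$ contribute at most $C/\rho_0$. It remains to treat $q+|y|<\rho_0$, for a fixed power of two $\rho_0$. This involves finitely many pairs $(a,q)$.

The segment $\{y\xi:|y|\le\rho_0\}$ contains no nonzero integer vector. So for large $n$ and some $c'>0$, we have $|y\xi_n-m|\ge c'|m|$ for all $m\ne0$. By \eqref{eq:term}, these terms of \eqref{eq:poisson} have an exponentially small sum. For $m=0$, substitute $y=qx/\sqrt n$, so that $\mathrm d\alpha=n^{-3/2}\dd x$. For each $x$,
\[
\cI_z(0)-\cI_{z'}(0)\to\int(\gamma_z-\gamma_{z'})(w)\,\mathrm e(x\xi^Tw)\dd w=0 .
\]
By \eqref{eq:term}, the terms with $m=0$ are bounded by $C\exp(-c'x^2/\rho_0^2)$. Dominated convergence, followed by $\rho_0\to\infty$, proves \eqref{eq:diff}.

For a continuous function $\varphi$ with Gaussian decay, put
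\[
[\varphi]_n=n^{-K/2}\sum_{s\in\Z}\Bigl|\sum_{N:F(N)=s}\varphi(w_N)\Bigr| .
\]
This is a seminorm, and $\limsup_n[\varphi]_n\le\int|\varphi|$. Take $\varphi=\gamma_z-\gamma_{z'}$. The set $F(\cB_M)$ has $O(n^{3/2})$ elements, and their contribution tends to zero by the Cauchy--Schwarz inequality, Parseval's identity and \eqref{eq:diff}. The other values of $s$ contribute at most $\int_{|w|>M}|\varphi|+o(1)$. Hence $[\gamma_z-\gamma_{z'}]_n\to0$.

Let $\chi$ be bounded and continuous on $\R^K$. Put $\bar\chi(x)=E\{\chi(W)\mid\xi^TW=x\}$, where $W\sim N(0,\Sigma)$, and let
\[
\varphi(w)=\{\chi(w)-\bar\chi(\xi^Tw)\}\phi_\Sigma(w).
\]
Suppose that a bounded measurable function $\upsilon$ annihilates all the differences $\gamma_z-\gamma_{z'}$ above. Then $\{\upsilon(\cdot+v)-\upsilon\}*\gamma_0=0$ for every $v\in\xi^\perp$. The Fourier transform of $\gamma_0$ has no zeros, so by Wiener's theorem its translates span a dense subspace of $L^1$. Hence $\upsilon(\cdot+v)=\upsilon$ almost everywhere. So $\upsilon$ is almost everywhere a function of $\xi^Tw$, and it annihilates $\varphi$. By the Hahn--Banach theorem, $\varphi$ lies in the closed span of the differences in $L^1$. Therefore $[\varphi]_n\to0$.

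By \eqref{eq:l1}, this says that $E\{\chi(W_n)-\bar\chi(\xi^TW_n)\mid S_n\}\to0$ in mean. Put $V_n=\sqrt n\{S_n-\tau(\mu)\}=\xi^TW_n+o_P(1)$. Since $\bar\chi$ is bounded and continuous,
\[
E\{\chi(W_n)\mid S_n\}-\bar\chi(V_n)\to0\quad\text{in probability}.
\]
Apply this to $\chi(w)=e_{k,u}(\beta^Tw)$. Given $\xi^TW=x$, the variable $\beta^TW$ is normal with mean $Gx/(\xi^TD)$ and variance $J-G$. So as $k\to\infty$, $\bar\chi(x)$ increases to $\exp\{uGx/(\xi^TD)-u^2G/2\}$, uniformly on compact sets. By \eqref{eq:mix}, Lemma \ref{lem:post} applies with $\Delta_n=GV_n/(\xi^TD)$ and $J_0=G$. This proves part (iii).

\subsection{Three Sums}

Let $K=3$, and let $Q$ run through the denominators of the continued fraction convergents of $\omega$. They satisfy $\langle k\omega\rangle>1/(2Q)$ for $0<k<Q$. For each $Q$ choose a prime $n$ between $Q^6$ and $2Q^6$. From now on $n$ runs through this subsequence.

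Since $n$ is prime and $q\le\sqrt n$, the numbers $d_q$ are bounded. For fixed $z$ we have $\omega_n-\omega=O(Q^{-3})$. So for large $n$, any $Q$ consecutive multiples of $\omega_n$ are at least $1/(4Q)$ apart modulo one. Splitting the inner sum of \eqref{eq:ms} into blocks of length $Q$ bounds the right side by
\[
\frac C\rho\Bigl(1+\frac\rho Q\Bigr)\Bigl(1+\frac{Q\rho}{\sqrt n}\Bigr)
=C\Bigl(\frac1\rho+\frac1Q+\frac Q{\sqrt n}+\frac\rho{\sqrt n}\Bigr).
\]
The sum of this over the $O(\log Q)$ values of $\rho$ is bounded. Parseval's identity now gives
\begin{equation}\label{eq:pairs}
\sum_{N,N':\,F(N)=F(N')}\gamma_z(w_N)\gamma_z(w_{N'})\le C_0n^{3/2}\qquad\text{for } n\ge n_0(z),
\end{equation}
where $C_0$ does not depend on $z$.

Let $\nu_n$ be the conditional law of $\beta^TW_n$ given $S_n$. The mean measures $E\nu_n$ converge to $N(0,J)$. So along a further subsequence, $\nu_n$ converges in law to a random probability measure $\nu$ with $E\nu=N(0,J)$.

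We claim that $\nu$ is purely atomic almost surely. By \eqref{eq:l1} and \eqref{eq:pairs} with $z=0$,
\[
E\bigl[1_{\{T_n\in\cB_M\}}\,\#\{N\in\cB_M:F(N)=F(T_n)\}\bigr]\le C_M .
\]
Apply Markov's inequality to this bound and to $\pr(T_n\notin\cB_M\mid S_n)$. For each $\epsilon>0$, we obtain an integer $k$ and a compact interval such that, with probability at least $1-\epsilon$, the measure $\nu_n$ gives mass at least $1-\epsilon$ to at most $k$ points of that interval. The measures with this property form a weakly closed set. The same therefore holds for $\nu$, and the claim follows.

Put
\[
r(u)=\int\exp(ux-u^2J/2)\,\nu(\mathrm dx).
\]
Since $E\nu$ is normal, this is almost surely finite for all $u$. The function $u\mapsto\int e_{k,u}\dd\nu_n$, as an element of $L^1[-M,M]$, depends continuously on $\nu_n$. So \eqref{eq:mix} and the first part of \eqref{eq:tails} show that $r_n$ converges in law to $r$ in $L^1[-M,M]$. The second part of \eqref{eq:tails} extends this to $L^1(\R)$. Thus the partial posterior density of $u$ converges in law to $r/\int r$, which is a discrete mixture of normal densities with variance $1/J$.

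Suppose now that the distance in part (ii) tends to zero in probability. The normal densities form a closed subset of $L^1$, so $r/\int r$ is almost surely normal. The Laplace transform of $\nu$ is then the exponential of a quadratic polynomial, and $\nu$ is normal or degenerate. Being atomic, it is degenerate. It follows that $E\iint\min(1,|x-x'|)\,\nu_n(\mathrm dx)\nu_n(\mathrm dx')\to0$. Taking medians of $\nu_n$, we find functions $m_n$ with
\begin{equation}\label{eq:decode}
\beta^TW_n-m_n\{F(T_n)\}\to0\quad\text{in probability}.
\end{equation}

We show that $F$ has too few values for this. Since $G<J$, the vector $\beta$ is not parallel to $\xi$. For any integer $L$ we can therefore choose $z_1,\ldots,z_L\in\xi^\perp$ such that the numbers $\beta^Tz_j$ are more than $2|\beta|+2$ apart. Let
\[
\mathcal C_j=\bigl\{N\in\Z^3:\ |w_N-z_j|\le1,\ |\beta^Tw_N-m_n\{F(N)\}|\le1\bigr\}.
\]
By \eqref{eq:llt}, the points with $|w_N-z_j|\le1$ have probabilities bounded below by a positive multiple of $n^{-3/2}$. So \eqref{eq:decode} gives $|\mathcal C_j|=\{4\pi/3+o(1)\}n^{3/2}$. By \eqref{eq:pairs}, at most $e^{2\pi}C_0n^{3/2}$ ordered pairs in $\mathcal C_j$ share a value of $F$. The Cauchy--Schwarz inequality then gives $|F(\mathcal C_j)|\ge c_0n^{3/2}$ for large $n$, where $c_0>0$ does not depend on $j$ or $L$.

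The sets $F(\mathcal C_j)$ are disjoint, because $m_n$ is within $|\beta|+1$ of $\beta^Tz_j$ on $F(\mathcal C_j)$. For large $n$, they all consist of integers within $(|\xi|+1)n^{3/2}$ of $n^2\tau(\mu)$. Hence $Lc_0\le2|\xi|+3$, which is false for large $L$. This contradiction proves part (ii). \qed

\end{document}
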